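\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\caX}{\mathcal{X}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\NTK}{K^{\mathrm{NT}}}

\title{On the Eigenvalue Decay Rates of Dot-Product Kernels\\
on General Domains: A Proof by Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Li, Yu, Chen and Lin that a dot-product kernel on
$\bbS^d$ with regularly decaying spectrum keeps its eigenvalue decay rate (EDR) when the
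uniform measure is multiplied by a bounded, non-zero, Riemann-integrable weight, even one that
vanishes on most of the sphere. The proof covers the sphere by finitely many rotated copies of
a cap and applies Weyl's inequality. It uses only half of one of the three original
assumptions on the spectrum. The EDR of the neural tangent kernel on general domains follows.
We also show that the remaining assumption is necessary for monotone spectra and that the
weight only needs to be bounded and measurable.
\end{abstract}

\section{Introduction}

A sufficiently wide neural network in the lazy training regime behaves like a kernel method
whose kernel is the neural tangent kernel (NTK) of \citet{jacot2018}. The statistical rates of
a kernel method depend on the eigenvalue decay rate (EDR) of the kernel under the input
distribution \citep{caponnetto2007}. For uniform inputs on $\bbS^d$, the NTK of a
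fully-connected ReLU network is diagonal in the spherical harmonics, and its EDR is
$i^{-(d+1)/d}$ \citep{bietti2021}.

Inputs in $\R^d$ can be mapped to the sphere, but their image lies in a hemisphere. One must
then bound the eigenvalues from below under a density that vanishes on a large set.
\citet[Theorem 8]{li2024} solved this problem. Their main theorem says that, under regularity
assumptions on the spectrum, such a density leaves the EDR of a dot-product kernel unchanged.

In this work, we show that their theorem follows from compactness and symmetry. Let $T$ be the
integral operator under the uniform measure. The eigenvalues under a weight $w$ are those of
$T^{1/2}wT^{1/2}$, an operator that is \emph{linear} in $w$. Rotating $w$ does not change these
eigenvalues, and finitely many rotations of $w$ add up to a weight bounded away from zero.
Weyl's inequality for the resulting sum of operators gives the lower bound.

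\subsection{Related works}

\paragraph{Kernels restricted to a subdomain}
\citet{widom1963} found the eigenvalue asymptotics of weighted translation invariant kernels,
and \citet{li2024} carried his strategy over to the sphere. They cut a domain into disjoint
congruent pieces and prove that the blocks of $T$ coupling different pieces are negligible.
This takes a three-part splitting of the spectrum by extrapolation, pointwise bounds for
Ces\`aro means of Gegenbauer polynomials, and a bound on the volume of tubes. An iterated
dissection of the sphere then reaches arbitrarily small domains. We know of no other proof of
the theorem in its full generality.

\paragraph{The Sobolev space approach}
When the spectrum follows a power law, the reproducing kernel Hilbert space of a dot-product
kernel is a Sobolev space; see \citet{haas2023} and \citet{chen2024} for the case of the NTK.
The EDR on a smooth subdomain can then be read off from the theory of Sobolev embeddings
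\citep{edmunds1996}. This route covers only part of the spectra allowed by the theorem, and it
relies on restriction and embedding theorems for function spaces.

\paragraph{The origin of our tools}
The ingredients below are classical. Operators of the form $T^{1/2}wT^{1/2}$ are known as
Birman--Schwinger operators, and splitting the weight and applying Weyl's inequality is a
standard way to estimate them \citep{birman1980}. In kernel methods they appear as covariance
operators. The closest argument we know is that of \citet[Theorem 2.4]{steinwart2021}, who
bound sup-norm covering numbers for a translation invariant kernel from above by covering the
domain with translates of a ball. We use a covering in the same way for eigenvalues, and read
the inequality as a lower bound for the small set. The trace computation in
Appendix~\ref{app:measurable} comes from the study of concentration operators
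\citep{landau1967,simons2006}.

\subsection{Our contributions}

Our main contribution is a short proof of Theorem~\ref{thm:main}, which contains Theorem~8 of
\citet{li2024}. It uses none of the steps of their proof listed above and no function space
theory. Its core, Lemma~\ref{lem:main}, is a non-asymptotic inequality valid for every
dot-product kernel. Spherical harmonics enter only when we translate the hypothesis, where we
need the dimensions of the eigenspaces. The EDR of the NTK on $\R^d$
\citep[Theorem 10]{li2024} is recovered in Theorem~\ref{thm:ntk}.

Two complements in Section~\ref{sec:discussion} settle which hypotheses are needed. The proofs
of Theorems~\ref{thm:main} and~\ref{thm:ntk} do not depend on them.

\subsection{Notations}

We write $u_n\asymp v_n$ if $cv_n\le u_n\le Cv_n$ for some constants $c,C>0$ and all large $n$.
For a compact positive operator $A$, let $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be its positive
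eigenvalues with multiplicity, followed by zeros if the rank is finite. The relation
$A\preceq B$ means that $B-A$ is positive. Throughout, $d\ge1$ and $\sigma$ is the uniform
probability measure on $\bbS^d\subset\R^{d+1}$; another normalization would multiply all
eigenvalues by one constant. A function is \emph{non-zero} if it does not vanish almost
everywhere.

\section{Analysis of the Eigenvalue Decay}

\subsection{The integral operator}

All kernels are continuous and positive semi-definite. For a kernel $k$ on $\caX$ and a finite
measure $\nu$ with $\int k(x,x)\dd\nu(x)<\infty$, the operator
\[
  f\longmapsto\int_{\caX}k(\cdot,y)f(y)\dd\nu(y)
\]
on $L^2(\nu)$ is compact and positive. We denote its eigenvalues by $\lambda_i(k;\caX,\dd\nu)$.

From now on $k$ is a dot-product kernel on $\bbS^d$, that is, a function of $\langle x,y\rangle$,
and $T$ is its operator on $L^2(\sigma)$. By the Funk--Hecke formula
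\citep[Chapter 1]{dai2013}, $T$ acts as a scalar $\mu_n\ge0$ on the space of spherical harmonics
of degree $n$. These spaces form an orthogonal decomposition of $L^2(\sigma)$, and their
dimensions $a_n$ satisfy
\begin{equation}\label{eq:dim}
  D_n:=a_0+\dots+a_n=\binom{n+d}{d}+\binom{n+d-1}{d}\asymp n^d .
\end{equation}

\subsection{Preliminary results}

We use three textbook facts \citep[see, e.g.,][Chapter II]{gohberg1969}. Here $A,B$ are compact
positive operators, and $S$ is a compact operator between two Hilbert spaces.
\begin{enumerate}
  \item[(F1)] If $A\preceq B$, then $\lambda_i(A)\le\lambda_i(B)$.
  \item[(F2)] (Weyl's inequality) $\lambda_{i+j-1}(A+B)\le\lambda_i(A)+\lambda_j(B)$.
    By iteration, $\lambda_{mi}(B_1+\dots+B_m)\le\lambda_i(B_1)+\dots+\lambda_i(B_m)$ for
    compact positive $B_1,\dots,B_m$.
  \item[(F3)] $\lambda_i(SS^*)=\lambda_i(S^*S)$.
\end{enumerate}
For a bounded measurable $w\ge0$ on $\bbS^d$, let $M_w$ be multiplication by $w$ on
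$L^2(\sigma)$, and put
\[
  A_w=T^{1/2}M_wT^{1/2}.
\]
Clearly $A_{v+w}=A_v+A_w$, and $A_v\preceq A_w$ if $v\le w$. For a constant $c$ we have $A_c=cT$.

\begin{proposition}\label{prop:linear}
  For all $i\ge1$, we have $\lambda_i(k;\bbS^d,w\dd\sigma)=\lambda_i(A_w)$.
\end{proposition}
\begin{proof}
  Let $J:L^2(\sigma)\to L^2(w\dd\sigma)$ be the map $Jf=f$. Then $J^*h=wh$, so $J^*J=M_w$ and
  the integral operator of $k$ on $L^2(w\dd\sigma)$ is $JTJ^*$. Apply (F3) to $S=JT^{1/2}$.
\end{proof}

\subsection{Eigenvalues under a weight that may vanish}

We need the following assumption on the spectrum.

\begin{condition}\label{cond}
  The sequence $(\tilde\mu_n)_{n\ge0}$ is positive, non-increasing and tends to zero. The
  function $N(\ep)=\max\{n:\tilde\mu_n>\ep\}$ satisfies $N(\delta)=o(N(\ep))$ whenever
  $\ep,\delta\to0$ with $\ep=o(\delta)$.
\end{condition}

\begin{remark}
  This is the second half of part (a) of Condition~6 in \citet{li2024}. They assume in addition
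  that $N(c\ep)\asymp N(\ep)$ for each $c>0$, a sign condition (b) on the differences of order
  $d+1$, and a bound (c) on the differences of lower order. We use none of these.
\end{remark}

\begin{theorem}\label{thm:main}
  Let $k$ be a dot-product kernel on $\bbS^d$ with $\mu_n\asymp\tilde\mu_n$, where
  $(\tilde\mu_n)$ satisfies Condition~\ref{cond}. Then every bounded, non-zero,
  Riemann-integrable function $\rho$ on $\bbS^d$ satisfies
  \begin{equation}\label{eq:main}
    \lambda_i(k;\bbS^d,\rho^2\dd\sigma)\asymp\lambda_i(k;\bbS^d,\dd\sigma).
  \end{equation}
  More generally, the same holds for any dot-product kernel such that, for some $\theta>0$,
  \begin{equation}\label{eq:doubling}
    \lambda_{2i}(T)\ge\theta\,\lambda_i(T)\qquad\text{for all } i\ge1 .
  \end{equation}
\end{theorem}

The proof is in Section~\ref{sec:proof}. We first give the application to the NTK.

\subsection{The NTK on a general domain}

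For $u\in[-1,1]$, let $\kappa_0(u)=1-\frac1\pi\arccos u$ and
$\kappa_1(u)=u\kappa_0(u)+\frac1\pi\sqrt{1-u^2}$, and let $\kappa_1^{(r)}$ be the $r$-th iterate
of $\kappa_1$. For $x\in\R^d$, put $\tilde x=(x,1)$ and $\Phi(x)=\tilde x/\norm{\tilde x}$.
The NTK with $L\ge2$ hidden layers studied by \citet{li2024} is
\[
  \NTK(x,x')=\norm{\tilde x}\,\norm{\tilde x'}\,K_0\big(\Phi(x),\Phi(x')\big)+1,
\]
where $K_0$ is the dot-product kernel
\[
  K_0(y,y')=\sum_{r=0}^{L}\kappa_1^{(r)}(u)\prod_{s=r}^{L-1}\kappa_0\big(\kappa_1^{(s)}(u)\big),
  \qquad u=\langle y,y'\rangle .
\]
Like them, we take the uniform case from \citet[Corollary 3]{bietti2021}: the kernel $K_0$ has
$\mu_n\asymp n^{-(d+1)}$. By \eqref{eq:dim}, this gives
$\lambda_i(K_0;\bbS^d,\dd\sigma)\asymp i^{-(d+1)/d}$, so $K_0$ satisfies \eqref{eq:doubling}.

\begin{theorem}\label{thm:ntk}
  If $p$ is a Riemann-integrable probability density on $\R^d$ and
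  $p(x)\le C(1+\norm{x}^2)^{-(d+3)/2}$, then
  $\lambda_i(\NTK;\R^d,p\dd x)\asymp i^{-(d+1)/d}$.
\end{theorem}
\begin{proof}
  We use the change of variables of \citet{li2024}. The map $\Phi$ is a diffeomorphism onto the
  open upper hemisphere. In this chart $\dd\sigma=\omega^{-1}\norm{\tilde x}^{-(d+1)}\dd x$, where
  $\omega$ is the area of $\bbS^d$. Set $w(\Phi(x))=\omega\norm{\tilde x}^{d+3}p(x)$, and $w=0$
  elsewhere. Then $w$ is bounded, non-zero and continuous almost everywhere, so
  Theorem~\ref{thm:main} applies to $\rho=\sqrt w$.

  The map $f\mapsto\norm{\tilde x}\,f(\Phi(x))$ is unitary from $L^2(w\dd\sigma)$ onto
  $L^2(p\dd x)$, and it carries the operator of $K_0$ to that of $\NTK-1$. Hence
  \[
    \lambda_i(\NTK-1;\R^d,p\dd x)=\lambda_i(K_0;\bbS^d,w\dd\sigma)\asymp i^{-(d+1)/d}.
  \]
  The constant kernel $1$ is positive of rank one. By (F1) and (F2), for $i\ge2$ the $i$-th
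  eigenvalue of $\NTK$ lies between the $i$-th and the $(i-1)$-th eigenvalues of $\NTK-1$.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:proof}

\subsection{The covering lemma}

The following lemma makes no assumption on the spectrum.

\begin{lemma}\label{lem:main}
  Let $w$ be measurable with $0\le w\le b$ on $\bbS^d$ and $w\ge c>0$ on a set $U$. If
  $g_1,\dots,g_m$ are rotations with $g_1U\cup\dots\cup g_mU=\bbS^d$, then
  \[
    \frac{c}{m}\,\lambda_{mi}(T)\ \le\ \lambda_i(k;\bbS^d,w\dd\sigma)\ \le\ b\,\lambda_i(T)
    \qquad\text{for all } i\ge1 .
  \]
\end{lemma}
\begin{proof}
  By Proposition~\ref{prop:linear}, the middle term is $\lambda_i(A_w)$. The upper bound follows
  from $A_w\preceq bT$ and (F1).

  Put $w_j=w\circ g_j^{-1}$. Since $k$ and $\sigma$ are rotation invariant, the unitary operator
  $R_jf=f\circ g_j^{-1}$ commutes with $T$, and hence with $T^{1/2}$. Also
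  $R_jM_wR_j^{-1}=M_{w_j}$. Thus $A_{w_j}=R_jA_wR_j^{-1}$ has the same eigenvalues as $A_w$.
  The sets $g_jU$ cover the sphere, so $w_1+\dots+w_m\ge c$ everywhere, and
  \[
    cT\preceq A_{w_1}+\dots+A_{w_m}.
  \]
  Now (F1) and (F2) give $c\,\lambda_{mi}(T)\le\sum_{j}\lambda_i(A_{w_j})=m\,\lambda_i(A_w)$.
\end{proof}

\begin{remark}
  For $w=\mathbf 1_U$, the operator $A_w$ has the same positive eigenvalues as the operator
  $M_wTM_w$ used by \citet{li2024}. The latter is quadratic in $w$, so cutting $U$ into pieces
  creates cross terms that have to be estimated. With $A_w$ there are no cross terms. The pieces
  may also overlap, so a covering can replace an exact dissection.
\end{remark}

\subsection{The main result}

It remains to compare $\lambda_{mi}(T)$ with $\lambda_i(T)$.

\begin{lemma}\label{lem:doubling}
  If $\mu_n\asymp\tilde\mu_n$ and $(\tilde\mu_n)$ satisfies Condition~\ref{cond}, then
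  \eqref{eq:doubling} holds.
\end{lemma}
\begin{proof}
  We first claim that
  \begin{equation}\label{eq:gamma}
    \gamma:=\inf_{n}\ \tilde\mu_{2n}/\tilde\mu_n>0 .
  \end{equation}
  Otherwise $\ep=\tilde\mu_{2n}$ and $\delta=\tilde\mu_n/2$ satisfy $\ep=o(\delta)$ along a
  subsequence $n\to\infty$. But $N(\delta)\ge n$ and $N(\ep)<2n$, contrary to
  Condition~\ref{cond}.

  Let $\tilde T$ act as $\tilde\mu_n$ on the harmonics of degree $n$. Then
  $\lambda_i(\tilde T)=\tilde\mu_{n(i)}$, where $n(i)=\min\{n:D_n\ge i\}\asymp i^{1/d}$ by
  \eqref{eq:dim}. Since $\mu_n\asymp\tilde\mu_n$, there are $c,C>0$ with $T\preceq C\tilde T$ and
  $c\tilde T\preceq T+F$. Here $F$ is a positive operator of finite rank $r$, which accounts for
  any initial degrees with $\mu_n=0$. Choose an integer $q$ such that $n(2i+r)\le2^qn(i)$ for all
  $i\ge2$. For these $i$, (F1), (F2) and \eqref{eq:gamma} give
  \[
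    \lambda_{2i}(T)\ge c\,\tilde\mu_{n(2i+r)}\ge c\gamma^q\,\tilde\mu_{n(i)}
    \ge\frac{c\gamma^q}{C}\,\lambda_i(T).
  \]
  In particular $\lambda_2(T)>0$, so a smaller constant covers $i=1$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  By Lemma~\ref{lem:doubling}, we may assume \eqref{eq:doubling}. A Riemann-integrable function
  is continuous almost everywhere, so $\rho$ is continuous at some point where it does not
  vanish. Hence $\rho^2\ge c>0$ on an open cap $U$. The rotations of $U$ form an open cover of
  the compact sphere, so finitely many of them suffice. Repeating some if necessary, we take
  their number to be $m=2^s$. Lemma~\ref{lem:main} and $s$ applications of \eqref{eq:doubling}
  yield, for all $i\ge1$,
  \[
    c\,(\theta/2)^{s}\,\lambda_i(T)\ \le\ \lambda_i(k;\bbS^d,\rho^2\dd\sigma)\ \le\
    \norm{\rho}_\infty^2\,\lambda_i(T). \qedhere
  \]
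\end{proof}

\subsection{Discussion on the hypotheses}\label{sec:discussion}

The two statements below are proved in Appendix~\ref{app}. The first removes Riemann
integrability, which served only to find the cap $U$.

\begin{proposition}\label{prop:measurable}
  Let $w$ be measurable with $0\le w\le1$ and $\alpha=\int w\dd\sigma>0$, and let
  $m=\lceil2/\alpha\rceil$. Every dot-product kernel satisfies
  \[
    \lambda_i(k;\bbS^d,w\dd\sigma)\ge\frac{\alpha}{2}\,\lambda_{mi}(T)\qquad\text{for all } i\ge1 .
  \]
  Consequently, Theorems~\ref{thm:main} and~\ref{thm:ntk} hold with ``measurable'' in place of
  ``Riemann-integrable''.
\end{proposition}

The second concerns Condition~\ref{cond}. For a positive sequence decreasing to zero, that
condition is equivalent to \eqref{eq:gamma}. We proved one direction above, and the other holds
because \eqref{eq:gamma} gives $N(\gamma^q\delta)\ge2^qN(\delta)$ for every integer $q\ge1$.

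\begin{proposition}\label{prop:necessary}
  Let $(\mu_n)$ be positive and non-increasing, with $\inf_n\mu_{2n}/\mu_n=0$. Then
  \eqref{eq:main} fails when $\rho$ is the indicator of a cap
  $U=\{x\in\bbS^d:\norm{x-e}<1/48\}$, where $e\in\bbS^d$.
\end{proposition}

Thus, for a positive non-increasing spectrum, the conclusion of Theorem~\ref{thm:main} holds if
and only if the spectrum satisfies Condition~\ref{cond}.

\begin{remark}
  Spectra of order $n^{-\beta}$ or $n^{-\beta}(\ln n)^p$ are covered by Theorem~\ref{thm:main}.
  Remark~7 of \citet{li2024} also lists $\exp(-cn^\beta)$ as an example for their condition.
  This sequence violates \eqref{eq:gamma}, and hence part (a) of their condition, so it lies
  outside their theorem as stated. Proposition~\ref{prop:necessary} shows that the conclusion is
  false for it. Their application to the NTK is not affected.
\end{remark}

\section{Conclusion}

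Once the weighted operator is written in a form that is linear in the weight, the invariance of
the EDR follows from a finite covering and Weyl's inequality. Lemma~\ref{lem:main} uses only that
the maps $g_j$ preserve the kernel and the measure. It therefore applies equally to invariant
kernels on tori, products of spheres and other compact homogeneous spaces. Like the theorem of
\citet{li2024}, our result gives the order of the eigenvalues. It does not give the leading
constant, which \citet{widom1963} obtains in the translation invariant setting.

\appendix
\section{Proofs of the Complements}\label{app}

Both proofs use the addition formula \citep[Chapter 1]{dai2013}: an orthonormal basis
$Y_{n,1},\dots,Y_{n,a_n}$ of the harmonics of degree $n$ satisfies
\begin{equation}\label{eq:addition}
  \sum_{l=1}^{a_n}Y_{n,l}(x)^2=a_n\qquad\text{for all } x\in\bbS^d .
\end{equation}
Norms of functions are taken in $L^2(\sigma)$.

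\subsection{Measurable weights}\label{app:measurable}

\begin{proof}[Proof of Proposition~\ref{prop:measurable}]
  We may assume $t=\lambda_{mi}(T)>0$. Let $P$ be the orthogonal projection onto the span of the
  harmonics of all degrees $n$ with $\mu_n\ge t$. Its rank $r$ is finite and at least $mi$.
  By \eqref{eq:addition}, the trace of $PM_wP$ is $\alpha r$. The $r$ eigenvalues of $PM_wP$ on
  the range of $P$ lie in $[0,1]$, and those not exceeding $\alpha/2$ contribute at most
  $\alpha r/2$ to the trace. So at least $\alpha r/2\ge i$ of them exceed $\alpha/2$.
  Let $J$ be as in the proof of Proposition~\ref{prop:linear}. From $T\succeq tP$, (F1) and (F3)
  we get
  \[
    \lambda_i(k;\bbS^d,w\dd\sigma)=\lambda_i(JTJ^*)\ge t\,\lambda_i(JPJ^*)
    =t\,\lambda_i(PM_wP)\ge\alpha t/2 .
  \]
  Applied to $w=\rho^2/\norm{\rho}_\infty^2$, this replaces the lower bound of
  Lemma~\ref{lem:main} in the proof of Theorem~\ref{thm:main}. The upper bound uses only
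  boundedness. Theorem~\ref{thm:ntk} then follows as before.
\end{proof}

\subsection{Necessity of the condition}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
  Let $E_n$ be the span of the harmonics of degree at most $n$. It consists of the restrictions
  to $\bbS^d$ of the polynomials of degree at most $n$. Fix $n\ge1$. We first construct a linear
  map $Q:E_{2n}\to E_{n-1}$ with
  \begin{equation}\label{eq:taylor}
    \sup_{U}|f-Qf|\le\eta_n\norm{f},\qquad \eta_n:=2^{1-n}\sqrt{D_{2n}} .
  \end{equation}
  Extend $f\in E_{2n}$ to a polynomial $G$ on $\R^{d+1}$ by extending each harmonic component
  homogeneously. Let $Qf$ be the restriction to $\bbS^d$ of the Taylor polynomial of $G$ at $e$ of
  degree $n-1$. By \eqref{eq:addition} and the Cauchy--Schwarz inequality,
  $|G(z)|\le4^n\sqrt{D_{2n}}\norm{f}$ for $\norm{z}\le2$. For a unit vector $v$, the polynomial
  $\varphi(t)=G(e+tv)$ has degree at most $2n$ and obeys the same bound on $[-1,1]$.

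  By Bernstein's inequality, $|\varphi|\le R^{2n}\max_{[-1,1]}|\varphi|$ on the closed region in
  $\mathbb C$ bounded by the ellipse with foci $\pm1$ and sum of semi-axes $R$. For
  $R=1+\sqrt2<\sqrt6$ this region contains the closed unit disc. Cauchy's estimate therefore
  bounds every coefficient of $\varphi$ by $24^n\sqrt{D_{2n}}\norm{f}$. Summing the terms of
  degree at least $n$ for $0\le t<1/48$ proves \eqref{eq:taylor}.

  For $h\in L^2(\sigma)$, write $T^{1/2}h=f_0+f_1+f_2$, where the three terms contain the degrees
  below $n$, from $n$ to $2n$, and above $2n$. Then $\norm{f_1}\le\sqrt{\mu_n}\norm{h}$ and
  $\norm{f_2}\le\sqrt{\mu_{2n}}\norm{h}$. The equation $f_0+Qf_1=0$ defines a closed subspace of
  codimension at most $D_{n-1}$. On this subspace $T^{1/2}h=(f_1-Qf_1)+f_2$, so
  \[
    \langle A_{\mathbf 1_U}h,h\rangle^{1/2}=\norm{\mathbf 1_UT^{1/2}h}
    \le\big(\eta_n\sqrt{\mu_n}+\sqrt{\mu_{2n}}\big)\norm{h}.
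  \]
  Take $i=D_{n-1}+1$, for which $\lambda_i(T)=\mu_n$. The minimax principle and
  Proposition~\ref{prop:linear} give
  \[
    \frac{\lambda_i(k;\bbS^d,\mathbf 1_U\dd\sigma)}{\lambda_i(T)}
    \le\Big(\eta_n+\sqrt{\mu_{2n}/\mu_n}\Big)^2 .
  \]
  Since $\eta_n\to0$ by \eqref{eq:dim}, the right-hand side tends to zero along a subsequence.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bietti and Bach(2021)]{bietti2021}
A.~Bietti and F.~Bach.
Deep equals shallow for ReLU networks in kernel regimes.
In \emph{International Conference on Learning Representations}, 2021. arXiv:2009.14397.

\bibitem[Birman and Solomyak(1980)]{birman1980}
M.~Sh.~Birman and M.~Z.~Solomyak.
\emph{Quantitative Analysis in Sobolev Imbedding Theorems and Applications to Spectral Theory}.
American Mathematical Society Translations, Series 2, volume 114, 1980.

\bibitem[Caponnetto and De~Vito(2007)]{caponnetto2007}
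A.~Caponnetto and E.~De~Vito.
Optimal rates for the regularized least-squares algorithm.
\emph{Foundations of Computational Mathematics}, 7(3):331--368, 2007.

\bibitem[Chen et~al.(2024)]{chen2024}
G.~Chen, Y.~Li, and Q.~Lin.
On the impacts of the random initialization in the neural tangent kernel theory.
arXiv:2410.05626, 2024.

\bibitem[Dai and Xu(2013)]{dai2013}
F.~Dai and Y.~Xu.
\emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.

\bibitem[Edmunds and Triebel(1996)]{edmunds1996}
D.~E.~Edmunds and H.~Triebel.
\emph{Function Spaces, Entropy Numbers, Differential Operators}.
Cambridge University Press, 1996.

\bibitem[Gohberg and Krein(1969)]{gohberg1969}
I.~C.~Gohberg and M.~G.~Krein.
\emph{Introduction to the Theory of Linear Nonselfadjoint Operators}.
American Mathematical Society, 1969.

\bibitem[Haas et~al.(2023)]{haas2023}
M.~Haas, D.~Holzm\"uller, U.~von Luxburg, and I.~Steinwart.
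Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension.
arXiv:2305.14077, 2023.

\bibitem[Jacot et~al.(2018)]{jacot2018}
A.~Jacot, F.~Gabriel, and C.~Hongler.
Neural tangent kernel: Convergence and generalization in neural networks.
In \emph{Advances in Neural Information Processing Systems}, volume 31, 2018.

\bibitem[Landau(1967)]{landau1967}
H.~J.~Landau.
Necessary density conditions for sampling and interpolation of certain entire functions.
\emph{Acta Mathematica}, 117:37--52, 1967.

\bibitem[Li et~al.(2024)]{li2024}
Y.~Li, Z.~Yu, G.~Chen, and Q.~Lin.
On the eigenvalue decay rates of a class of neural-network related kernel functions defined on
general domains.
\emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2305.02657.

\bibitem[Simons et~al.(2006)]{simons2006}
F.~J.~Simons, F.~A.~Dahlen, and M.~A.~Wieczorek.
Spatiospectral concentration on a sphere.
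\emph{SIAM Review}, 48(3):504--536, 2006.

\bibitem[Steinwart and Fischer(2021)]{steinwart2021}
I.~Steinwart and S.~Fischer.
A closer look at covering number bounds for Gaussian kernels.
\emph{Journal of Complexity}, 62, 2021. Numbering as in arXiv:1912.11741.

\bibitem[Widom(1963)]{widom1963}
H.~Widom.
Asymptotic behavior of the eigenvalues of certain integral equations.
\emph{Transactions of the American Mathematical Society}, 109(2):278--295, 1963.

\end{thebibliography}
\end{document}
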